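# On the range of sample sizes determined by low-order distance distributions in a compact metric space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Join two points of a compact metric probability space when their distance is at most $r$. We ask how far the law of this graph on $n$ random points determines its law on $N>n$ points. Suppose that almost no distances lie in $(r,3r]$. We prove that two such spaces with the same measures of anticliques of orders up to $n$ have $N$-point laws within total variation distance $n^{C}\exp(-c\sqrt{n^3/N})$. The exponent is optimal up to a constant factor, and the two laws can be almost mutually singular once $N\ge Cn^3/\log^2n$. The threshold is therefore $n^3/\log^2 n$, with no assumption on the number or the measures of the clusters. If a fraction $\delta$ of the distances lies in $(r,3r]$, equality of the $n$-point laws gives the same bound with an extra term $n^C\delta^c$.

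*Keywords:* clustering, metric measure space, anticliques, exchangeable partition, total variation distance, moment matching.

## 1. Introduction

By the theorem of Gromov and Vershik [3, 4], a metric probability space is determined by the laws of the distance matrices of all its finite samples. Much less is known about the information carried by a single sample size. Aldous, Blanc and Curien [5] point to the general problem of how the $n$-point law constrains the laws of larger samples.

Pushnyakov [1, 2] studied what a few such statistics say about clustering. He divided the pairs of points into short, medium and long edges. He showed that $k$ separated clusters carry most of the measure if medium edges and anticliques of order $k+1$ are rare. His proofs compare the measures of anticliques with the elementary symmetric polynomials in the measures of the clusters. Without medium edges these quantities coincide, and the anticliques of orders up to $n$ encode exactly the law of the short edges on $n$ points. This raises the question of how much these $n$ numbers determine.

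We show that they determine, up to a vanishing error, everything that can be observed from the short edges on $cn^3/\log^2n$ points. For $Cn^3/\log^2n$ points this fails. Equivalently, this is the range in which the $n$-sample law of a finite paintbox partition in the sense of Kingman [6] determines the laws of larger samples.

The closest earlier results are the moment-matching theorems of distribution testing. They assume that the probabilities which differ are $O(1/N)$ [7, 8], or that the probabilities are drawn independently from two priors with equal moments [9]. Neither assumption covers an arbitrary fixed pair of spaces, and for such pairs I know of no earlier bound of this kind. Anari, Oveis Gharan, Saberi and Srivastava [10] studied how well the first symmetric polynomials determine the largest entry of a vector. Gates [11] showed that they do not determine its entropy exactly.

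Our proof turns one list of cluster measures into the other in short steps, moving from the light clusters to the heavy ones. The intermediate lists may contain a few complex "measures". One step is estimated by an orthogonal expansion of the kind used by Roos [12], by Daskalakis, Kamath and Tzamos [13], and by Han and Niles-Weed [14]. We treat finite spaces first (Theorem 1) and then pass to an arbitrary compact space (Theorem 2).

## 2. Statement of the problem

Let $(X,\rho)$ be a compact metric space with a Borel probability measure $\mu$, and fix $r>0$. We use the terminology of [1, 2]. An *$r$-cluster* is a Borel set of diameter at most $r$. A pair of points is a *short* edge if $\rho\le r$ and a *medium* edge if $r<\rho\le3r$. An *anticlique* is a tuple without short edges, and $j!\,T_j(X)$ denotes the measure of the ordered anticliques of order $j$. The medium edges are restricted by
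$$\mu^{\otimes2}\{(x,y):r<\rho(x,y)\le3r\}\le\delta. \tag{1}$$

**Definition 1.** $\mathcal L_N(X)$ is the law of the graph of short edges on $N$ independent points with law $\mu$.

Suppose that $\delta=0$. Then no two points of the support of $\mu$ are at a distance in $(r,3r)$. So $\rho\le r$ is an equivalence relation on the support, with finitely many classes. Let $p=(p_i)$ list their measures. The random graph is obtained by drawing $N$ independent labels from $p$ and joining equal labels. We denote its law by $\mathcal L_N(p)$. Every finite probability vector arises in this way, from points at mutual distance $4r$.

Here $T_j(X)$ is the elementary symmetric polynomial $e_j(p)$, and the probabilities in $\mathcal L_n(p)$ are symmetric polynomials of degree $n$. Hence the following data are equivalent: the law $\mathcal L_n(p)$, the numbers $T_2,\dots,T_n$, and the first $n$ power sums of $p$. Put
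$$\Delta(n,N)=\sup\bigl\{d_{TV}(\mathcal L_N(p),\mathcal L_N(q)):\ \mathcal L_n(p)=\mathcal L_n(q)\bigr\},\qquad \sigma=\sqrt{n^3/N}.$$
Throughout, $N\ge n\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We begin with an example that limits any possible upper bound. The vectors are the classical Chebyshev pair, also used in [10, Theorem 3.7]. We distinguish them by a parity statistic.

**Proposition 1.** *If $N\ge Cn$, then $\Delta(n,N)\ge ce^{-C\sigma}$. If $N\ge Cn^3/\log^2n$, then $\Delta(n,N)\ge1-Cn^{-c}$.*

*Proof.* Let $d\in\{n+1,n+2\}$ be even, and put
$$p_i=\frac2d\sin^2\frac{\pi i}d,\qquad q_i=\frac2d\sin^2\frac{\pi(i+1/2)}d,\qquad 0\le i<d.$$
The function $\sin^{2j}\theta$ is a trigonometric polynomial of degree $j$ in $2\theta$. So $p$ and $q$ are probability vectors with equal power sums of all orders $j<d$. The entries of $q$ come in equal pairs. So do those of $p$, apart from $0$ and $2/d$.

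Take a sample whose size is Poisson with mean $N/2$. The numbers $X_i$ of points in the clusters are independent Poisson variables. Their means $x_i$ lie in $[0,L]$, where $L=N/d$ exceeds a large constant. For an integer $t\in[L/4,L/2]$ put
$$Y_t=(-1)^{\#\{i:\,X_i>t\}}.$$
Then $\mathbb EY_t=\prod_i\psi(x_i)$, where $\psi(x)=2\mathbb P(\Gamma>x)-1$ and $\Gamma$ has the gamma law with shape $t+1$. The function $\psi$ decreases and vanishes at the median $z\in[L/5,2L/3]$ of $\Gamma$. Since $\psi(0)=1$ and $\psi(L)<0$, the pairing of the entries gives
$$\mathbb E_pY_t\le0\le\mathbb E_qY_t.$$

By Stirling's formula, the density of $\Gamma$ is at least $c/\sqrt L$ within distance $\sqrt L$ of $z$. Chebyshev's inequality gives $1-|\psi(x)|\le CL/(x-z)^2$. Together these imply
$$-\log|\psi(x)|\le C\log\bigl(1+L/(x-z)^2\bigr).$$
Write $z=L\sin^2\theta$ with $0<\theta<\pi/2$. One of the two grids of angles is at distance at least $\pi/(4d)$ from $\theta$. For that vector, the $j$-th closest mean to $z$ is at distance at least $cjL/d$ from it. Since $\sum_{j\ge1}\log(1+C\sigma^2/j^2)\le C\sigma$, we obtain
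$$\mathbb E_qY_t-\mathbb E_pY_t\ge e^{-C\sigma}. \tag{2}$$

Total variation distance is nondecreasing in the sample size, and our sample has more than $N$ points with probability at most $e^{-N/6}$. As $\sigma\le n$, the first assertion follows.

For the second assertion we may assume that $n$ is large and $N=\lceil Cn^3/\log^2n\rceil$. Then $L\ge n$, and the right side of (2) is at least $n^{-1/20}$ if the constant in $N$ is large. Choose at least $cn^{1/4}$ values of $t$ with spacings greater than $2L^{3/4}$.

In the definition of $Y_t$, replace $X_i$ by $x_i$ whenever $|x_i-t|>L^{3/4}$. The modified variables are independent. They all agree with the original ones outside an event of probability at most $2de^{-c\sqrt L}$. By Chebyshev's inequality, the average of the $Y_t$ is within $n^{-1/20}/4$ of its mean with probability $1-O(n^{-3/20})$. By (2), this average distinguishes $p$ from $q$. ∎

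## 3. Estimates of sums over the clusters

To allow for medium edges later, we weaken the equality of power sums.

**Definition 2.** Finite probability vectors $p,q$, extended by zeros, are *$(n,\eta)$-matched* if there are real sequences $\lambda,\lambda'$ such that
$$\|\lambda-p\|_2\le\eta,\qquad\|\lambda'-q\|_2\le\eta,\qquad\sum_i\lambda_i^j=\sum_i(\lambda'_i)^j\quad(2\le j\le n).$$

For $\eta=0$ this means $\mathcal L_n(p)=\mathcal L_n(q)$. From now on, sums over the entries of $p$ and $q$ have a common finite length $K$, which is achieved by adding zeros. No estimate will depend on $K$.

**Proposition 2.** *Let $p,q$ be $(n,\eta)$-matched with $\eta\le n^{-3}$. Then for real $|\xi|\le n^{3/2}/10$,*
$$\Bigl|\sum_i\cos(\xi\sqrt{p_i})-\sum_i\cos(\xi\sqrt{q_i})\Bigr|\le n^C(e^{-n}+\eta).$$

*Proof.* The left side equals $|\sum f(p_i)-\sum f(q_i)|$ for the entire function $f(x)=\cos(\xi\sqrt x)-1+\xi^2x/2$.

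Induction and integration by parts show that, for $l\ge1$, the $l$-th derivative of $\cos\sqrt x$ is a constant multiple of $\int_0^1(1-t^2)^{l-1}\cos(t\sqrt x)\,dt$. At $0$ this derivative has modulus $l!/(2l)!$. Since $\cosh(\xi\sqrt\eta)\le2$, it follows that
$$\frac{|f^{(l)}(x)|}{l!}\le\frac{2\xi^{2l}}{(2l)!}\qquad(l\ge2,\ x\ge-\eta).$$

Pool the terms of $\lambda$ and $\lambda'$ together with $n$ extra zeros. Let $a_1,\dots,a_{n-1}$ be the largest terms, so that $\sum_j(a_j+\eta)\le2+2n\eta\le3$. Let $P$ be the Hermite interpolant of $f$ at $0,0,a_1,\dots,a_{n-1}$. It has degree at most $n$ and is divisible by $x^2$. Hence $\sum P(\lambda_i)=\sum P(\lambda_i')$.

Every remaining term $x$ lies in $[-\eta,\min a_j]$. The interpolation error formula and the inequality of arithmetic and geometric means give
$$|f(x)-P(x)|\le\frac{2\xi^{2n+2}}{(2n+2)!}\,x^2\Bigl(\frac3{n-1}\Bigr)^{n-1}\le n^2e^{-n}x^2.$$
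Summing, we get $|\sum f(\lambda_i)-\sum f(\lambda'_i)|\le Cn^2e^{-n}$.

Finally, $|f'(x)|\le\xi^4|x|$ for $x\ge-\eta$. By the Cauchy–Schwarz inequality, replacing $\lambda,\lambda'$ by $p,q$ costs at most $C\xi^4\eta$. ∎

In the rest of the finite case we write $x_i=Np_i$ and $y_i=Nq_i$.

**Proposition 3.** *In the setting of Proposition 2, let $N\le n^3$, and let $s$ be an integer with $4\le s\le\min\{n,\log(1/\eta)\}$. Let $F$ be an even complex $C^s$ function that vanishes outside $[-n^2,n^2]$ and satisfies $|F|\le B$ and $|F^{(s)}|\le B(\sigma/30)^s$. Then*
$$\Bigl|\sum_iF(\sqrt{x_i})-\sum_iF(\sqrt{y_i})\Bigr|\le n^CBe^{-s}.$$

*Proof.* The difference equals $\frac1{2\pi}\int\widehat F(\xi)D(\xi)\,d\xi$, where
$$D(\xi)=\sum_i\cos(\xi\sqrt{x_i})-\sum_i\cos(\xi\sqrt{y_i}).$$
For $|\xi|\le\sigma/10$, use Proposition 2 and $|\widehat F|\le2n^2B$. For the other $\xi$, use $|D(\xi)|\le N\xi^2$ and $|\widehat F(\xi)|\le2n^2B\bigl(\sigma/(30|\xi|)\bigr)^s$. ∎

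## 4. Clusters of nearly equal measure

For $z\in\mathbb C$ let $g_z(j)=e^{-z}z^j/j!$, $j\ge0$. This is a complex measure of total mass one. For a finite list $U$ of complex numbers, let $\Pi(U)$ be the image of $\bigotimes_{z\in U}g_z$ under forgetting the order of the coordinates. If the entries are nonnegative, $\Pi(U)$ is the law of a multiset of independent Poisson counts. We write $\|\cdot\|_1$ for the total variation norm.

**Proposition 4.** *Let $\kappa>0$ be sufficiently small, let $m\ge1$ be an integer, and let $t\ge0$ and $R=1+\sqrt t$. Let $U,V$ be lists of the same length in the disc $|z-t|\le\kappa R$, each with at most $m$ entries outside $[0,\infty)$. Suppose that*
$$\Bigl|\sum_{z\in U}H(z)-\sum_{z\in V}H(z)\Bigr|\le\varepsilon\le\kappa \tag{3}$$
*for every $H$ that is analytic and bounded by $1$ on $\mathbb D=\{|z-t|\le R\}$. Then*
$$\|\Pi(U)-\Pi(V)\|_1\le(C/\kappa)^{m/2}\varepsilon+(C\kappa)^{m/2}.$$

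*Proof.* Let $M\ge1$ be the common length.

*The reference measure.* For $|z-t|\le2R$ we have $\|g_z\|_1=e^{|z|-\operatorname{Re}z}\le C$. This is clear for bounded $t$. For large $t$ it follows from $|z|-\operatorname{Re}z\le(\operatorname{Im}z)^2/(2\operatorname{Re}z)$.

Let $b$ be the probability measure proportional to the average of $|g_z|$ over the circle $|z-t|=2R$. Cauchy's formula gives the pointwise bounds
$$|g_z|\le Cb\quad(z\in\mathbb D),\qquad|g_z-g_t|\le C\kappa b\quad(|z-t|\le\kappa R). \tag{4}$$
Put $z^*=z$ for $z\in[0,\infty)$ and $z^*=t$ otherwise. Unions of lists are taken with multiplicity. Define
$$m_0=\min(m,M),\qquad\theta=\frac{\kappa m_0}M,\qquad\bar g=\frac1{2M}\sum_{z\in U\cup V}g_{z^*},\qquad\pi=(1-\theta)\bar g+\theta b.$$
We use the Hilbert norm $\|\varphi\|^2=\sum_j|\varphi(j)|^2/\pi(j)$ and set $a_z=(g_z-\pi)/\sqrt M$. We claim that
$$\sup_{z\in\mathbb D}\|a_z\|^2\le B^2:=\frac C{\kappa m_0},\qquad\sum_{z\in U}\|a_z\|^2\le C\kappa,\qquad\Bigl\|\sum_{z\in U}a_z\Bigr\|^2\le C\kappa m_0, \tag{5}$$
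and likewise for $V$.

The first bound follows from (4) and $\|b\|^2\le1/\theta$.

For the second, note that $\sum_{U\cup V}g_{z^*}^2\le2M\bar g\,(g_t+C\kappa b)$ pointwise. Therefore
$$\sum_{U\cup V}\|g_{z^*}-\pi\|^2=\sum_{U\cup V}\bigl(\|g_{z^*}\|^2-1\bigr)\le2M\Bigl(\frac{1+C\kappa}{1-\theta}-1\Bigr)\le C\kappa M.$$
At most $2m_0$ entries have $z\ne z^*$, and each of them satisfies $\|g_z-g_{z^*}\|^2\le C\kappa^2/\theta=C\kappa M/m_0$.

For the third, (3) and (4) give $|\sum_Ug_z-\sum_Vg_z|\le C\varepsilon b$. Hence $|\sum_Ug_z-M\bar g|\le C\kappa m_0b$. Also $M(\bar g-\pi)=\kappa m_0(\bar g-b)$. It follows that
$$\Bigl\|\sum_U(g_z-\pi)\Bigr\|^2\le C(\kappa m_0)^2/\theta=C\kappa m_0M.$$
This proves (5).

*The expansion.* We multiply symmetric tensors by taking the tensor product and averaging over permutations. The Hilbert norm is submultiplicative for this product. Let $E_j(U)$ be the $j$-th elementary symmetric polynomial in the vectors $a_z$, $z\in U$.

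Substitute $g_z=\pi+\sqrt Ma_z$. The symmetrization of $\bigotimes_Ug_z$ becomes a sum over sets $S$ of coordinates. For $|S|=j$, the term is $M^{j/2}\binom Mj^{-1}E_j(U)$ on the coordinates in $S$, and $\pi$ on each other coordinate. Terms with different $S$ are orthogonal, because every $a_z$ has total mass zero. The Hilbert norm dominates the total variation norm, and $\binom Mj\ge(M/j)^j$. Thus
$$\|\Pi(U)-\Pi(V)\|_1^2\le\sum_{j=1}^Mj^j\,\|E_j(U)-E_j(V)\|^2. \tag{6}$$

*The terms with $j\le m_0$.* Put $P_l(U)=\sum_Ua_z^{\otimes l}$. By (5), both $P_l(U)$ and $P_l(V)$ have norm at most $m_0B^l$. Applying (3) to linear functionals of $a_z^{\otimes l}$ gives $\|P_l(U)-P_l(V)\|\le\varepsilon B^l$.

Express $E_j$ through the $P_l$ by the formal identity
$$\sum_jE_jv^j=\exp\sum_{l\ge1}(-1)^{l-1}P_lv^l/l.$$
The right side is majorized coefficientwise by $(1-Bv)^{-m_0}$. Each monomial in the expression for $E_j$ has at most $j\le m_0$ factors. Changing them one at a time, we obtain
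$$\|E_j(U)-E_j(V)\|\le\varepsilon\binom{m_0+j-1}jB^j\le\varepsilon4^mB^j.$$
Since $jB^2\le C/\kappa$, these terms contribute at most $\varepsilon^2(C/\kappa)^m$ to (6).

*The terms with $j>m_0$.* They occur only when $m_0=m$. Let $(\gamma_z)_{z\in U}$ be jointly Gaussian, circularly symmetric complex variables whose covariance is the Gram matrix of the $a_z$. By Wick's formula, for $v>0$,
$$\sum_jv^{2j}j!\,\|E_j(U)\|^2=\mathbb E\prod_U|1+v\gamma_z|^2\le\mathbb E\exp\Bigl(2v\operatorname{Re}\sum_U\gamma_z+v^2\sum_U|\gamma_z|^2\Bigr).$$
Take $v^2=1/(4C\kappa)$, with $C$ from (5). Then
$$\mathbb E\exp\Bigl(4v\operatorname{Re}\sum\gamma_z\Bigr)=\exp\Bigl(4v^2\Bigl\|\sum a_z\Bigr\|^2\Bigr)\le e^m.$$
The variables $|\gamma_z|^2$ are exponential, so Jensen's inequality gives
$$\mathbb E\exp\Bigl(2v^2\sum|\gamma_z|^2\Bigr)\le\Bigl(1-2v^2\sum\|a_z\|^2\Bigr)^{-1}\le2.$$
By the Cauchy–Schwarz inequality and $j^j\le e^jj!$, we get $j^j\|E_j(U)\|^2\le2e^m(C\kappa)^j$. The same holds for $V$. So these terms contribute at most $(C\kappa)^m$ to (6). ∎

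## 5. Intermediate lists

Proposition 3 allows us to cut the two lists smoothly. A smooth cut produces fractional multiplicities, for which $\Pi$ is not defined. In this section we remove them.

Let $p,q$ be $(n,\eta)$-matched with $\eta<1$. Let $h>0$ be a small constant, to be fixed in Section 6. Until then, the constants $C$ do not depend on $h$. Put
$$s=\bigl\lfloor\min\{c_1h\sigma,\log(1/\eta)\}\bigr\rfloor,\qquad m=\bigl\lfloor s/\log(1/h)\bigr\rfloor,$$
so that $e^{-s}\le h^m$. We assume that
$$n\ge1/h,\qquad m\ge C_0\log n \tag{7}$$
for a large constant $C_0$. Then $N\le n^3$ and $\eta\le n^{-3}$, and every error term of the form $n^C(Ch)^m$ below is less than $h$.

Call a $C^s$ function $F$ *regular* if $|F^{(l)}|\le C^m(Cs/h)^l$ for $0\le l\le s$. Sums and products of a bounded number of regular functions are regular. We choose the absolute constant $c_1$ so that $Cs/h\le\sigma/30$ for all the regular functions used below. Proposition 3 then gives
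$$\Bigl|\sum_iF(\sqrt{x_i})-\sum_iF(\sqrt{y_i})\Bigr|\le n^C(Ch)^m \tag{8}$$
for each of them that is even and vanishes outside $[-n^2,n^2]$. Functions given on $[0,\infty)$ are extended evenly.

Every interval of length at least $h/27$ has a *cutoff*. By this we mean a regular function with values in $[0,1]$ that equals $1$ to the left of the interval and $0$ to its right. The classical construction is to convolve a step function with $s+1$ uniform densities of equal width.

For $k\ge0$ put
$$I_k=[kh,(k+1)h),\qquad t_k=(kh)^2,\qquad R_k=1+kh.$$
We say that an entry $x$ lies in an interval, or to its left or right, if $\sqrt x$ does. All entries lie to the left of $I_{k_*}$, where $k_*=\lfloor\sqrt N/h\rfloor+1$.

**Proposition 5.** *For $1\le k\le k_*$ there are a regular function $\chi_k$, equal to $1$ to the left of $I_k$ and to $0$ to its right, and a list $W_k$ with the following properties.*

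1. *The list $Z_k$ made of the $y_i$ to the left of $I_k$, the list $W_k$, and the $x_i$ to the right of $I_k$ has length $K$.*
2. *The entries of $W_k$ satisfy $|z-t_k|\le ChR_k$, and at most $m$ of them are outside $[0,\infty)$.*
3. *If $H$ is analytic and bounded by $1$ for $|z-t_k|\le R_k/2$, then*
$$\Bigl|\sum_{z\in W_k}H(z)-\int H\,d\nu_k\Bigr|\le n^C(Ch)^m,$$
*where $\nu_k$ gives weight $\chi_k(\sqrt{y_i})$ to each $y_i$ lying in $I_k$, and weight $1-\chi_k(\sqrt{x_i})$ to each $x_i$ lying in $I_k$.*

*Proof.* Whichever regular $\chi_k$ is chosen, the total mass of $\nu_k$ plus the number of entries of $Z_k$ outside $W_k$ equals
$$K+\sum_i\chi_k(\sqrt{y_i})-\sum_i\chi_k(\sqrt{x_i})=K+O\bigl(n^C(Ch)^m\bigr), \tag{9}$$
by (8). Let $J$ be the right third of $I_k$.

*Case 1: fewer than $m$ of the $x_i$ lie in $J$.* Let $J'$ be the middle third of $J$. Apply (8) to the difference of the cutoffs of the two outer thirds of $J$. This shows that fewer than $m$ of the $y_i$ lie in $J'$.

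Rescale $J'$ to $[0,3]$. Let $\omega$ be the monic polynomial, of degree $d\le2m$, whose simple zeros are the images of the points $\sqrt{x_i},\sqrt{y_i}$ in $J'$. By Chebyshev's extremal theorem there is $v\in[1,2]$ with $|\omega(v)|\ge4^{-d}$. Since the zeros lie in $[0,3]$, the bound $|\omega|\ge4^{-d}$ holds on the whole boundary of the half-disc $\{|z-v|\le10,\ \operatorname{Re}z\le v\}$. Integrating over this boundary, define
$$Q(u)=\frac1{2\pi i}\oint\frac{\omega(z)-\omega(u)}{(z-u)\,\omega(z)}\,dz.$$
This polynomial equals $1$ at the zeros of $\omega$ to the left of $v$, and $0$ at the other zeros. It is bounded by $C^m$ for $|u-v|\le10$. By Cauchy's estimates it is regular on $J'$ in the original coordinate.

Let $\chi_-$ and $\chi_+$ be the cutoffs of the left and right thirds of $J'$, and put
$$\chi_k=\chi_-+(\chi_+-\chi_-)Q.$$
This function is regular and takes only the values $0$ and $1$ at the points $\sqrt{x_i},\sqrt{y_i}$. So $\nu_k$ is itself a list, which we take as $W_k$. Properties 2 and 3 are immediate. Property 1 follows from (9), because the length is an integer.

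*Case 2: at least $m$ of the $x_i$ lie in $J$.* Let $\chi_k$ be the cutoff of the middle third of $I_k$. The measure $\nu_k$ involves at most $2N/h^2$ entries, with weights in $[0,1]$. Set aside $m$ entries of weight $1$.

We round the other weights as in the argument of Beck and Fiala [15]. Suppose that more than $m+1$ of them are fractional. Then they can be moved, with the moments of orders $0,\dots,m$ fixed, until one reaches $0$ or $1$. Repeat until at most $m+1$ are fractional.

Put the rounded entries of weight $1$ into $W_k$. The fractional entries and those set aside form a positive measure $\nu$ of mass between $m$ and $3m$. By (9), the number $m'$ of entries still needed for property 1 differs from this mass by at most $n^C(Ch)^m$. In particular $m'\ge m$.

In the coordinate $\zeta=(z-t_k)/R_k$, the measure $\nu$ is supported in $|\zeta|\le2h$. The function
$$E(v)=\exp\int\log(1-v\zeta)\,d\nu$$
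is analytic for $|v|\le1/(4h)$, and $8^{-m}\le|E(v)|\le8^m$ there. Let $E_m$ be its Taylor polynomial of degree $m$. For $|v|\le1/(1024h)$ we have
$$|E(v)-E_m(v)|\le8^m256^{-m}<8^{-m},$$
so $E_m$ has no zeros in that disc. Therefore
$$E_m(v)=\prod_{j=1}^m(1-v\zeta_j),\qquad|\zeta_j|\le1024h.$$
Comparing logarithms gives $\sum_j\zeta_j^l=\int\zeta^l\,d\nu$ for $1\le l\le m$.

Complete $W_k$ by the $m$ numbers $t_k+R_k\zeta_j$ and by $m'-m$ copies of $t_k$. Properties 1 and 2 now hold. In the coordinate $\zeta$, the moments of $W_k$ and $\nu_k$ of orders $1,\dots,m$ agree. Their total masses differ by at most $n^C(Ch)^m$. The Taylor remainder of $H$ after degree $m$ is at most $(Ch)^m$ at each of the at most $n^C$ entries involved. This proves property 3. ∎

## 6. Estimate of the total variation distance

Put $\chi_0=0$, and let $W_0$ consist of the $x_i$ lying in $I_0$. Then $Z_0=(x_i)$ and $Z_{k_*}=(y_i)$.

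Fix $0\le k<k_*$. The lists $Z_k$ and $Z_{k+1}$ share the $y_i$ to the left of $I_k$ and the $x_i$ to the right of $I_{k+1}$. What remains are two lists of equal length,
$$U=W_k\cup(x_i\text{ lying in }I_{k+1}),\qquad V=(y_i\text{ lying in }I_k)\cup W_{k+1}.$$
The shared entries are nonnegative, so they contribute a probability measure. Hence
$$\|\Pi(Z_k)-\Pi(Z_{k+1})\|_1\le\|\Pi(U)-\Pi(V)\|_1.$$

Both $U$ and $V$ lie in the disc $|z-t_k|\le\kappa R_k$ with $\kappa=Ch$. Let $H$ be analytic and bounded by $1$ for $|z-t_k|\le R_k$. This disc contains the discs in property 3 for both $k$ and $k+1$. Therefore
$$\sum_VH-\sum_UH=\sum_iF(\sqrt{y_i})-\sum_iF(\sqrt{x_i})+O\bigl(n^C(Ch)^m\bigr),$$
where
$$F(u)=\bigl(\chi_{k+1}(|u|)-\chi_k(|u|)\bigr)H(u^2)$$
for $|u|\in I_k\cup I_{k+1}$, and $F=0$ elsewhere.

The function $H(u^2)$ is analytic and bounded by $1$ for $|u-kh|\le1/2$. By Cauchy's estimates, $F$ is regular. For $k=0$ it is smooth at the origin, since $\chi_1=1$ nearby. So (8) shows that (3) holds with $\varepsilon=n^C(Ch)^m\le\kappa$. Proposition 4 gives
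$$\|\Pi(U)-\Pi(V)\|_1\le(C/h)^{m/2}n^C(Ch)^m+(Ch)^{m/2}\le n^C(C\sqrt h)^m.$$
Now fix $h$ small enough for all the preceding steps and for $C\sqrt h\le1/e$. Summing over $k$, we obtain
$$\|\Pi((x_i))-\Pi((y_i))\|_1\le n^Ce^{-m}.$$

Under both measures, the sum of the counts equals $N$ with probability $e^{-N}N^N/N!\ge1/(3\sqrt N)$. Conditionally on this event, the counts are the cluster sizes in a sample of $N$ points. Given these sizes, the partition of the sample is uniform. Thus
$$d_{TV}(\mathcal L_N(p),\mathcal L_N(q))\le n^Ce^{-m}.$$
If (7) fails, this inequality is trivial for a sufficiently large $C$. By the choice of $s$ and $m$, we have $e^{-m}\le C(e^{-c\sigma}+\eta^c)$. This proves the following theorem, the case $\eta\ge1$ being trivial.

**Theorem 1.** *If finite probability vectors $p,q$ are $(n,\eta)$-matched, then for every $N\ge n$,*
$$d_{TV}(\mathcal L_N(p),\mathcal L_N(q))\le n^C\Bigl(e^{-c\sqrt{n^3/N}}+\eta^c\Bigr).$$
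*Together with Proposition 1, this gives*
$$ce^{-C\sqrt{n^3/N}}\le\Delta(n,N)\le n^Ce^{-c\sqrt{n^3/N}}\qquad(N\ge Cn).$$
*As $n\to\infty$,*
$$\Delta(n,N)\to0\ \text{ if }\ N\le\frac{cn^3}{\log^2n},\qquad\Delta(n,N)\to1\ \text{ if }\ N\ge\frac{Cn^3}{\log^2n}.$$

The theorem applies to all statistics of the short edges at once. As an illustration, take the quantity studied in [1, 2], the maximal measure of a cluster structure of order $k$. For $\delta=0$ it is the sum of the $k$ largest $p_i$. The empirical cluster frequencies estimate it with mean error at most $\sqrt{k/N}$. So $T_2,\dots,T_n$ determine it up to $o(1)$ whenever $k=o(n^3/\log^2n)$, while the criteria of [1, 2] use anticliques of order $k+1$. This concerns the exact values of the $T_j$, and not the number of observations needed to estimate them.

## 7. Extension to an arbitrary compact space

With medium edges present, the power sums of the cluster measures agree only approximately. The eigenvalues of the short-edge kernel still have exactly equal power sums, and Definition 2 is designed for them. First we construct the clusters.

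**Proposition 6.** *Under (1) there are finitely many $2r$-clusters $X_i$, at mutual distances at least $2r$, such that the set of short edges and the set $\bigcup_iX_i\times X_i$ differ by measure at most $6\delta$.*

*Proof.* Let $B_x$ be the closed ball of radius $r$ about $x$. Put
$$b(x)=\mu(B_x),\qquad a(x)=\mu\{y:r<\rho(x,y)\le3r\}.$$
Call $x$ *good* if $3a(x)<b(x)$. If $x,y$ are good and $\rho(x,y)\le2r$, then
$$\mu(B_y\setminus B_x)\le a(x)<\frac{b(x)}3\le\frac{b(y)+a(y)}3<\frac49\,b(y).$$
Suppose that good points $x,z$ are both within $2r$ of a good point $y$. Then each of $B_x,B_z$ contains more than half of the measure of $B_y$. So these balls meet, and $\rho(x,z)\le2r$.

Thus $\rho\le2r$ is an equivalence relation on the good points. Let the $X_i$ be its classes. They are Borel, and there are finitely many by compactness.

A pair in the symmetric difference is either a medium edge between good points or a short edge with an endpoint that is not good. The measure of these pairs is at most
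$$\int_{\text{good}}a\,d\mu+2\int_{\text{not good}}b\,d\mu\le6\delta.\qquad∎$$

**Theorem 2.** *Let $X,X'$ be compact metric probability spaces that satisfy (1), and suppose that $\mathcal L_n(X)=\mathcal L_n(X')$. Then for every $N\ge n$,*
$$d_{TV}(\mathcal L_N(X),\mathcal L_N(X'))\le n^C\Bigl(e^{-c\sqrt{n^3/N}}+\delta^c\Bigr).$$

*Proof.* The case $\delta=0$ is Theorem 1. We may therefore assume $0<\delta\le1$, and also $N\le n^3$.

Form a probability vector $p$ from the numbers $\mu(X_i)$ of Proposition 6, splitting the remaining mass into finitely many entries of size at most $\delta$. Label a sample point by its cluster. If it belongs to none, give it an independent label among the added entries, with probabilities proportional to their sizes. For a given pair of points, equality of the labels and shortness of the edge disagree with probability at most $7\delta$. Hence
$$d_{TV}(\mathcal L_N(X),\mathcal L_N(p))\le4N^2\delta. \tag{10}$$
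Define $q$ from $X'$ in the same way.

Let $A$ and $A_0$ be the operators on $L^2(\mu)$ whose kernels are the indicators of the short edges and of $\bigcup X_i\times X_i$. Then $\|A-A_0\|_{HS}\le\sqrt{6\delta}$. The nonzero eigenvalues of $A_0$ are the nonzero numbers $\mu(X_i)$.

We use the Hoffman–Wielandt inequality in the following form [16]. The eigenvalues of two self-adjoint Hilbert–Schmidt operators, with zeros inserted, can be enumerated so that the $\ell^2$ distance between the two sequences is at most the Hilbert–Schmidt distance between the operators.

The entries added to $p$ have $\ell^2$ norm at most $\sqrt\delta$. So the eigenvalues of $A$ form a sequence $\lambda$ with $\|\lambda-p\|_2\le4\sqrt\delta$. In the same way we obtain $\lambda'$ for $X'$.

For $2\le j\le n$, the sum $\sum\lambda_i^j=\operatorname{tr}A^j$ is the probability that all the edges $12,23,\dots,j1$ of the sample are short. This probability is determined by $\mathcal L_n$. So $p$ and $q$ are $(n,4\sqrt\delta)$-matched, and the result follows from Theorem 1 and (10). ∎

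Both theorems concern the short edges at a single radius. For ultrametric spaces with one nonzero distance, this is the entire distance matrix. We finish by showing that the restriction cannot be dropped, even for two nested levels of clusters.

**Proposition 7.** *For every $n\ge2$ there are two finite ultrametric probability spaces, with distances in $\{0,1,2\}$, whose $n$-point distance matrices have the same law. The laws of their $N$-point distance matrices are at total variation distance at least $1-Cn^2/N$.*

*Proof.* Let $d=n+1$ and $\theta_i=2\pi(i+\varphi)/d$ for $0\le i<d$, with $\varphi=0$ in the first space and $\varphi=1/2$ in the second. Take $d$ pairs of points, with distance $1$ inside a pair and distance $2$ between pairs. Give the points of the $i$-th pair the masses
$$\alpha_i=\frac{2+\cos\theta_i}{8d},\qquad\beta_i=\frac{6+\sin\theta_i}{8d}.$$
By inclusion–exclusion, the $n$-point probabilities are polynomials in the sums $\sum_i\alpha_i^a\beta_i^b$ with $a+b\le n$. These sums do not depend on $\varphi$.

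The distance matrix of a sample reveals the smaller and the larger empirical mass of each pair. Let $S$ be the sum of the squared errors of all empirical masses, so that $\mathbb ES\le1/N$. On the event $S\le c/d^2$, each pair yields an angle $\hat\theta_i$ by polar coordinates about $\bigl(2/(8d),6/(8d)\bigr)$.

By Taylor's formula, $\sum_i(\hat\theta_i-\theta_i)$ equals, modulo $2\pi$, an average of $N$ independent centred variables bounded by $Cd$, plus $O(d^2S)$. So $\sum_i\hat\theta_i$ is within $1$ of $\sum_i\theta_i$ modulo $2\pi$, with probability at least $1-Cd^2/N$. The first sum can be computed without knowing the labels of the pairs. The second differs by $\pi$ between the two spaces. ∎
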